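# Minimum Entropy of Data-Independent Update Schedules for Small-Step Partial Update LMS

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Stochastic Partial Update LMS algorithm (SPU-LMS) avoids divergence on nonstationary signals by updating one of $P$ coefficient subsets at random, which consumes $\ln P$ nats of randomness per iteration. This paper determines how much randomness is needed. We consider the noise-free error recursion, data-independent schedules that update at most a fraction $1/P$ of the coefficients per iteration, and bounded inputs whose short-term correlation matrices lie between $\alpha I$ and $\beta I$. To first order in the step size $\mu$, no such schedule has a better worst-case mean-square convergence rate than SPU-LMS, and the least entropy rate that attains this convergence rate is exactly $\mu(\beta-\alpha)(\sqrt P-1)/P$. Equivalently, each halving of the mean-square coefficient error costs $c=(\beta/\alpha-1)(\sqrt P-1)/2$ random bits. The entire small-step trade-off between speed and entropy is found when $P\le4$ or $c\le1$. In the remaining cases it is found within a factor that depends only on $\beta/\alpha$. The lower bounds already hold for independent input vectors.**

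***Index Terms*—Entropy, exponential stability, lower bounds, nonstationary signals, partial update LMS algorithms, random updates.**

## I. Introduction

Partial update versions of the least mean-squares (LMS) algorithm lower the cost of a long adaptive filter by changing only some coefficients at each iteration [2], [3]. The simplest version, Sequential LMS (S-LMS), visits $P$ subsets of the coefficients in a fixed order. Godavarti and Hero [4] showed that a nonstationary input synchronized with this order can make the filter diverge. Their remedy, SPU-LMS, draws the subset independently at every iteration. They proved that it is exponentially stable in mean square for persistently exciting deterministic signals, and in $p$th moment for a class of mixing signals when the step size is small enough.

These results treat two extremes. The schedule of S-LMS has no entropy, and that of SPU-LMS has the largest entropy a choice among $P$ subsets allows. They do not say whether the guarantee survives when the schedule comes from a pseudorandom generator, or how often such a generator must be reseeded. We answer this question by finding the smallest entropy rate that preserves the worst-case convergence rate of SPU-LMS for small steps.

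Update orders have also been compared for coordinate descent, on fixed quadratics [7], [13] and on time-varying costs [8]. That work analyzes particular rules. We know of no earlier lower bound on the entropy rate of an update schedule. In form, our result resembles the data-rate theorem of feedback control [9] and the results on repeated games with bounded entropy [12]. The schedules we construct use two established tools: replacing a distribution by a small random sample, as in Newman [11], and small-bias generators [1], [10].

The difficulty in the lower bound is that a schedule may be very unbalanced. It can idle, or dwell on a few coefficients for a long time, and so limit the harm done by a synchronized input. We show that such a schedule must then be slow on one fixed stationary input. The comparison holds for each realization of the schedule, so no stationarity or fairness assumption is needed.

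All results concern noise-free operation, data-independent schedules, and the worst case over the input class of Section II. With $c$ as in the abstract, the contributions are the following.

- As $\mu\to0$, SPU-LMS has the best possible convergence rate, even among schedules that use arbitrary subsets of the same size.
- For every $P\ge2$ and $\beta>\alpha$, the entropy rate necessary and sufficient for this convergence rate in $p$th moment is $p\mu(\beta-\alpha)(\sqrt P-1)/(2P)$, to first order in $\mu$.
- If $c\ge1$ and $\mu\le1/(2\beta)$, every schedule needs an amount of entropy proportional to the logarithm of its guaranteed error reduction, however long it runs. For $P\le4$, the constant of proportionality is sharp as $\mu\to0$.
- For mean-square convergence and $P$ a power of two, an explicit generator comes within a factor $2(\sqrt P+1)$ of the minimum small-step entropy rate.

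Section II gives the model and the lower bounds. Section III describes and analyzes the low-entropy algorithm. Section IV combines the bounds and gives examples, and Section V concludes. The longer proofs are in the appendices.

## II. PU-LMS Algorithm With a General Schedule

Let the filter length $N$ be a multiple of $P\ge2$. A *schedule* is a random sequence of sets $S_k\subset\{1,\dots,N\}$, $k\ge0$, independent of the input, with $|S_k|\le N/P$. Empty sets are allowed. Let $I_k$ be the diagonal 0–1 matrix that selects $S_k$. The update is

$$W_{k+1}=W_k+\mu e_k^*I_kX_k,\qquad e_k=d_k-W_k^HX_k .$$

We take $d_k=W_{\rm opt}^HX_k$, so that $V_k=W_k-W_{\rm opt}$ satisfies

$$V_{k+1}=(I-\mu I_kX_kX_k^H)V_k. \tag{1}$$

Fix $0<\alpha<\beta$, an integer $K\ge1$, and $B\ge N\beta$. The class $\mathcal X$ consists of all input processes in $\mathbb C^N$ such that, for every $k$, $\|X_k\|^2\le B$ and

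$$\alpha I\le\frac1K\,E\left[\sum_{j=k}^{k+K-1}X_jX_j^H\,\middle|\,X_0,\dots,X_{k-1}\right]\le\beta I. \tag{2}$$

This is a conditional excitation condition of the type used in [5]. For deterministic signals it has the form of the persistence of excitation condition in [4, Th. 4]. It also holds for independent vectors whose correlation matrices lie between $\alpha I$ and $\beta I$.

Fix $p\ge1$. The guaranteed error reduction and the randomness of a schedule are measured by

$$D_n=-\ln\sup_{X\in\mathcal X,\ \|V_0\|=1}E\|V_n\|^p,\qquad H_n=H(S_0,\dots,S_{n-1}),$$

where $H$ is Shannon entropy in nats. The worst input may depend on the law of the schedule, but not on its realization. If $S_0,\dots,S_{n-1}$ are generated from $j$ fair bits, then $H_n\le j\ln2$. Put

$$c=\frac{(\beta-\alpha)(\sqrt P-1)}{2\alpha},\qquad \rho=\frac{\beta-\alpha}{\beta+\alpha},\qquad r=\max\Big\{1,\frac{\sqrt P}2\Big\},\qquad L_n=\frac{p\mu\alpha n}{P}.$$

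The quantity $L_n$ is the first-order guarantee of SPU-LMS. Indeed, its masks are independent with mean $I/P$. Expanding $K$ steps of (1) and using (2) gives

$$E\|V_{k+K}\|^p\le\big(1-p\mu K\alpha/P+O(\mu^2)\big)E\|V_k\|^p .$$

Hence SPU-LMS has $D_n\ge(1-O(\mu))L_n-O(1)$ and $H_n=n\ln P$.

### A. Analysis: Two Test Signals

For the rest of Section II, assume $0<\mu\le1/(2\beta)$. For $v\in\mathbb R^N$, let $\langle v\rangle$ be the average of its entries. Products, functions and inequalities of vectors are taken entrywise. Write $|v|=\langle v^2\rangle^{1/2}$ and $\Pi v=v-\langle v\rangle\mathbf 1$.

Fix a horizon $n$ and a realization of the schedule. For sequences of vectors define the positive semidefinite form

$$[f,f']=\sum_{k<n}\langle (I_kf_k)f'_k\rangle,\qquad\text{and put}\quad U=[\mathbf 1,\mathbf 1]\le n/P .$$

For $0<\gamma\le1$, define

$$y_0=0,\qquad w_k=\mathbf 1-\gamma\Pi y_k,\qquad y_{k+1}=y_k+I_kw_k, \tag{3}$$

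and let $Y(\gamma)=\langle y_n\rangle=[w,\mathbf 1]$. An updated entry $y_i$ is replaced by $1+(1-\gamma)y_i+\gamma\langle y\rangle$, so each step of (3) is an order-preserving map. One can view $Y(\gamma)$ as a count of updates that discounts coefficients already ahead of the others. Also,

$$w_{k+1}=(I-\gamma I_k)w_k+\gamma\langle I_kw_k\rangle\mathbf 1, \tag{4}$$

which shows that $w_k\ge0$.

*Lemma 1:* For every realization and every $0<\gamma\le1$,

1. $[w,w]\le(1+\gamma)Y(\gamma)$ and $0\le Y(\gamma)\le(1+\gamma)U$;
2. $Y(\gamma)\ge Y(\gamma/r)/r$;
3. $U-Y(\gamma)\le r^2\big(U-Y(\gamma/r)\big)+C_r\gamma U$, where $C_r$ depends only on $r$.

*Proof:* See Appendix I.

The same count limits the convergence on one input and bounds the error from below on another. Define

$$b=\frac{\alpha+\beta}2,\qquad \eta=\frac{\sqrt P(\beta-\alpha)}2,\qquad m=\eta-b=\alpha(c-1),$$

$$a=-\ln(1-\mu\alpha),\qquad g=\ln(1+\mu m),\qquad \gamma_0=\frac{\mu(\beta-\alpha)}{1-\mu\alpha},\qquad\gamma_1=\frac{\mu\eta}{1+\mu m}.$$

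Both $\gamma_0$ and $\gamma_1$ lie in $(0,1)$. Since $\eta/r\le\beta-\alpha$ and $m\ge-\alpha$, we have $\gamma_1/r\le\gamma_0$.

For a given realization, let

$$u_0=\mathbf 1,\qquad u_{k+1}=u_k+\mu I_k\big(\eta|u_k|\mathbf 1-bu_k\big),\qquad G=\ln|u_n|. \tag{5}$$

*Lemma 2:* Every schedule satisfies

$$D_n\le pa\,E[Y(\gamma)]\quad\text{for all }0<\gamma\le\gamma_0, \tag{6}$$

$$H_n\ge D_n+p\,E[G]. \tag{7}$$

Moreover, $G\ge gY(\gamma_1)$ for every realization.

*Proof:* Let $R_k$ be deterministic real symmetric matrices between $\alpha I$ and $\beta I$. Set $X_k=R_k^{1/2}\xi_k$, where all entries of all the $\xi_k$ are independent fair signs. This input belongs to $\mathcal X$. Start from $V_0=\mathbf 1$. Given the schedule, the mean $v_k$ of $V_k$ obeys $v_{k+1}=(I-\mu I_kR_k)v_k$. Jensen's inequality gives

$$e^{-D_n}\ge E|v_n|^p. \tag{8}$$

The first test signal is stationary, with $R_k=\alpha I+\mu^{-1}(1-\mu\alpha)\gamma\Pi$. It is admissible because $\gamma\le\gamma_0$. An updated entry $v_i$ becomes

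$$(1-\mu\alpha)\big((1-\gamma)v_i+\gamma\langle v\rangle\big).$$

By concavity of the logarithm and induction, $\ln v_k\ge-ay_k$. Thus $|v_n|\ge\exp\langle\ln v_n\rangle\ge e^{-aY(\gamma)}$. Substituting in (8) and applying Jensen's inequality again proves (6).

The second test signal is matched to one realization $s$ of positive probability. Compute (5) along $s$. Since $|I_k\mathbf 1|\le P^{-1/2}$, the vector $\eta|u_k|I_k\mathbf 1$ has norm at most $\frac12(\beta-\alpha)|u_k|$. It therefore equals $\Omega_ku_k$ for a real symmetric $\Omega_k$ of spectral norm at most $\frac12(\beta-\alpha)$; a multiple of a reflection or of the identity will do.

Take $R_k=bI-\Omega_k$. When the schedule equals $s$, we have $v_k=u_k$. Hence (8) gives $e^{-D_n}\ge\Pr(s)e^{pG(s)}$. Taking logarithms and averaging over $s$ proves (7).

Finally, $|u|\ge\langle u\rangle$, so an updated entry in (5) is at least

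$$(1+\mu m)\big((1-\gamma_1)u_i+\gamma_1\langle u\rangle\big).$$

The same induction gives $\ln u_k\ge gy_k$, with $\gamma_1$ in (3), for either sign of $g$. Therefore $G\ge gY(\gamma_1)$. ■

### B. Analysis: Convergence at Nearly Full Speed

*Theorem 1:* There is a constant $C$, depending only on $P,\alpha,\beta$, such that for $0<\mu\le1/(2\beta)$, every schedule and every $n$,

$$D_n\le(1+C\mu)L_n, \tag{9}$$

$$H_n\ge cL_n-\big(1+r^2(c-1)_+\big)(L_n-D_n)-C\mu L_n, \tag{10}$$

where $x_+=\max\{x,0\}$.

*Proof:* We have $a=\mu\alpha+O(\mu^2)$, $g=\mu\alpha(c-1)+O(\mu^2)$ and $\gamma_1=O(\mu)$. Write $Y=Y(\gamma_1)$ and $Y'=Y(\gamma_1/r)$. By Lemma 1, both lie in $[0,(1+\gamma_1)n/P]$. Thus (6) gives (9), and Lemma 2 also gives

$$p\mu\alpha E[Y']\ge D_n-O(\mu L_n),\qquad H_n\ge D_n+(c-1)p\mu\alpha E[Y]-O(\mu L_n). \tag{11}$$

If $c\le1$, inserting the upper bound on $Y$ in (11) proves (10).

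If $c>1$, part 3 of Lemma 1 gives $Y\ge r^2Y'-(r^2-1+C_r\gamma_1)n/P$. By the first inequality in (11),

$$p\mu\alpha E[Y]\ge L_n-r^2(L_n-D_n)-O(\mu L_n).$$

The second inequality in (11) now yields (10). ■

*Remark 1:* The conclusion of [4] raises the option of drawing arbitrary subsets of size $N/P$ instead of the cells of one partition. Theorem 1 covers such schedules, while the matching construction in Section III uses one partition. To first order, the extra freedom improves neither the optimal worst-case rate nor the entropy needed to reach it.

### C. Analysis: Convergence at Arbitrary Speed

The next bounds have no additive error term, so they also apply to schedules that converge very slowly.

*Theorem 2:* Let $c\ge1$ and $0<\mu\le1/(2\beta)$. For every schedule and every $n$,

$$H_n\ge\Big(1+\frac{g}{ra}\Big)D_n \tag{12}$$

and

$$H_n\ge\frac{\rho^2c}{800}\,D_n. \tag{13}$$

For $P\le4$, the coefficient in (12) tends to $c$ as $\mu\to0$.

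*Proof:* See Appendix II.

*Remark 2:* Let $c>1$, and suppose that the whole schedule is generated from one finite seed. If $E\|V_n\|^p\to0$ for every i.i.d. input in $\mathcal X$, then $Y(\gamma_1/r)\to\infty$ for each seed value, by the first test signal. Hence $G\ge gY(\gamma_1/r)/r\to\infty$. The matched signal does not depend on the horizon, so $E\|V_n\|^p\to\infty$ for some fixed input in $\mathcal X$.

## III. Tabulated PU-LMS Algorithm

Partition the coefficients into $P$ equal subsets. Index them by an abelian group $\mathbb G$ of order $P$, and call their masks $\mathcal I_i$, $i\in\mathbb G$. The Tabulated PU-LMS algorithm (T-LMS) is specified by a number $\tau>0$, an integer $q$, and a fixed table of $Q$ words in $\mathbb G^q$, where $Q$ is a power of two. Time is divided as follows.

- A *cell* consists of $T=K\lfloor\tau/(\mu K)\rfloor$ iterations, all of which update the same subset.
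- A *frame* consists of $P$ cells, labeled by $l\in\mathbb G$ in a fixed order. A frame with *shift* $j$ uses the mask $\mathcal I_{j+l}$ in cell $l$.
- An *epoch* consists of $q$ frames. Its shifts are the letters of one word, drawn uniformly from the table with $\log_2Q$ fresh random bits.

The table may be public. Every frame updates all subsets equally, which limits the growth that any input can cause. The random shifts make the average behavior agree with that of SPU-LMS.

### A. Analysis: Tables of Minimum Rate

*Theorem 3:* Let $(1-c)_+\le\theta\le1$ and $\varepsilon>0$. There exist $\tau$, $q$, a table, and constants $\mu_0,M>0$ such that T-LMS satisfies

$$D_n\ge(\theta-\varepsilon)L_n-M,\qquad H_n\le(\theta+c-1+\varepsilon)L_n+M$$

for all $0<\mu\le\mu_0$ and all $n$. These choices may depend on $\theta$, $\varepsilon$, $p$, $P$ and the parameters of $\mathcal X$.

*Proof:* See Appendix III.

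### B. Analysis: Explicit Tables

The table in Theorem 3 is obtained by random selection. It can be replaced by an explicit generator at a higher entropy rate, which is still $O(\mu)$.

*Theorem 4:* Let $p=2$, let $P$ be a power of two, and let $\varepsilon>0$. For suitable $\tau$, $q$, $\mu_0$ and $M$, a table given by the small-bias generator of [1] achieves

$$D_n\ge(1-\varepsilon)L_n-M,\qquad H_n\le\big(2(\sqrt P+1)c+\varepsilon\big)L_n+M$$

for all $0<\mu\le\mu_0$ and all $n$.

*Proof:* See Appendix III.

## IV. Discussion and Examples

Call $(\theta,h)$ *achievable* if, for every $\varepsilon>0$ and all sufficiently small $\mu$, some schedule has $D_n\ge(\theta-\varepsilon)L_n$ and $H_n\le(h+\varepsilon)L_n$ for all large $n$. Thus $\theta$ is the speed relative to SPU-LMS. Let $h^*(\theta)$ be the infimum of the $h$ for which $(\theta,h)$ is achievable.

*Theorem 5:* No pair with $\theta>1$ is achievable, and for all $P\ge2$ and $\beta>\alpha$,

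$$h^*(1)=c .$$

For $0<\theta\le1$, the following hold.

1. If $c\le1$, then $h^*(\theta)=(\theta+c-1)_+$.
2. If $c\ge1$ and $P\le4$, then $h^*(\theta)=c\theta$.
3. If $c\ge1$, then $\rho^2c\theta/800\le h^*(\theta)\le c\theta$ for every $P$.

*Proof:* The exclusion of $\theta>1$ is (9). The lower bounds follow from (10), (13) and $H_n\ge0$. Theorem 3 gives $h^*(1)\le c$. Applied with $\max\{\theta,1-c\}$ in place of $\theta$, it also gives the upper bound in part 1.

To achieve $(\theta,c\theta)$, take the full-speed schedule of Theorem 3 and insert idle iterations between its epochs, so that the active fraction of time tends to $\theta$. The estimate for one epoch in Appendix III holds from any starting time, so both rates are multiplied by $\theta$. ■

In unnormalized units, the minimum entropy rate at full speed is

$$\frac{p\mu\alpha}{P}\,c=\frac p2\,\mu(\beta-\alpha)\frac{\sqrt P-1}{P}\quad\text{nats per iteration}, \tag{14}$$

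to first order in $\mu$. This expression does not involve $N$, $K$ or $B$, although the range of $\mu$ in Theorem 3 does. Both test signals have independent real input vectors, so Theorem 5 is unchanged if $\mathcal X$ is restricted to such inputs.

The criterion here is a moment, as in the stability theorems of [4]. Inequality (7) comes from the rare event that the schedule equals the realization to which the input is matched. It does not assert that a typical run diverges.

### A. Numerical Examples

*Example 1:* Take $p=2$, $P=4$, $\mu=0.01$, $\alpha=0.25$ and $\beta=4.25$. These are the number of subsets, the step size and the extreme eigenvalues in the first array example of [4]. Then $c=8$, and (12) gives $H_n\ge7.93D_n$. A schedule generated from a 32-bit seed therefore cannot guarantee more than 12.2 dB of mean-square error reduction over $\mathcal X$, at any horizon. The first-order rate (14) is about $0.0144$ bits per iteration, compared with 2 bits for SPU-LMS.

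*Example 2:* The factor $(\sqrt P-1)/P$ is largest at $P=4$. For mean-square convergence, (14) is therefore at most $\mu(\beta-\alpha)/4$ for any number of subsets. It decays like $P^{-1/2}$ for large $P$, whereas the entropy rate of SPU-LMS grows like $\ln P$.

## V. Conclusion and Future Work

For noise-free partial update LMS with a data-independent schedule, the worst-case small-step convergence rate of SPU-LMS over $\mathcal X$ cannot be improved. Its use of randomness can be reduced from $\ln P$ to the rate (14), and no further. When $c\ge1$, slowing down does not remove the need for fresh randomness, since every halving of the guaranteed error has a positive cost.

The exact value of $h^*(\theta)$ remains undetermined when $P>4$, $c>1$ and $\theta<1$. It would also be useful to find an explicit generator that attains (14), and to obtain the exact entropy rate at a fixed step size. Data-dependent rules, which may draw randomness from the input itself, require a different analysis.

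## Appendix I
## Proof of Lemma 1

For any real sequence $f_k$, let $F_k=\sum_{j<k}I_jf_j$. Expand $|\Pi F_{k+1}|^2$, use $|\Pi I_kf_k|\le|I_kf_k|$, and sum over $k$. This gives

$$0\le|\Pi F_n|^2\le2[\Pi F,f]+[f,f]. \tag{15}$$

*Part 1.* Take $f=w$, so that $\gamma\Pi F=\mathbf 1-w$. Then (15) gives $(2-\gamma)[w,w]\le2Y(\gamma)$, and hence $[w,w]\le(1+\gamma)Y(\gamma)$. By the Cauchy–Schwarz inequality, $Y(\gamma)^2\le U[w,w]$. Therefore $0\le Y(\gamma)\le(1+\gamma)U$, and also $[w,w]\le4U$.

*Part 2.* Let $y',w'$ solve (3) with parameter $\gamma/r$, and put $\tilde y=y'/r$. Since $w'_k=\mathbf 1-\gamma\Pi\tilde y_k\ge0$,

$$\tilde y_{k+1}=\tilde y_k+I_kw_k'/r\le\tilde y_k+I_k(\mathbf 1-\gamma\Pi\tilde y_k).$$

The map on the right preserves order, so $\tilde y_k\le y_k$ by induction.

*Part 3.* The case $r=1$ is trivial, so let $r>1$. Put

$$z=\mathbf 1-w,\qquad z'=\mathbf 1-w',$$

$$\Delta=[z,\mathbf 1]=U-Y(\gamma),\qquad \Delta'=[z',\mathbf 1]=U-Y(\gamma/r).$$

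Part 1 gives

$$[z',z']=U-2Y(\gamma/r)+[w',w']\le\Delta'+2\gamma U. \tag{16}$$

Let $t=2r/(r+1)\in(1,2)$, and apply (15) to $f=w-tw'$. Here

$$\gamma\Pi F=z-trz',\qquad f=(1-t)\mathbf 1-(z-tz'),\qquad[f,f]\le36U .$$

Using the inequality $-[\xi,\zeta]\le\frac14[\xi-\zeta,\xi-\zeta]$, we obtain

$$\begin{aligned}(t-1)(\Delta-tr\Delta')&\le-[z-trz',\,z-tz']+18\gamma U\\&\le\tfrac14t^2(r-1)^2[z',z']+18\gamma U.\end{aligned}$$

Substitute (16) and divide by $t-1$. The resulting coefficient of $\Delta'$ is

$$tr+\frac{t^2(r-1)^2}{4(t-1)}=\frac{2r^2}{r+1}+\frac{r^2(r-1)}{r+1}=r^2 .$$

The remaining terms are $\gamma U$ times a function of $r$. ■

## Appendix II
## Proof of Theorem 2

We may assume $D_n>0$. Since $c\ge1$, we have $g\ge0$, and Lemmas 1 and 2 give $G\ge(g/r)Y(\gamma_1/r)$. Combining this with (6) and (7) proves (12). For $P\le4$ we have $r=1$, and $g/a\to c-1$ as $\mu\to0$.

For (13), put $\Lambda=\eta/b=\rho\sqrt P\ge1$ and $\nu=\mu b\le1/2$. Since $\mu\alpha\le1/2$, we have $a\le1.4\mu\alpha$.

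Suppose first that $\Lambda<4$. Then $\mu m=\nu(\Lambda-1)\le3/2$, so $g\ge0.6\mu m$. Also $r\le2/\rho$. The coefficient in (12) is therefore at least $1+\rho(c-1)/5\ge\rho c/5$, which implies (13).

Now let $\Lambda\ge4$. In (5), an updated entry $u_i$ becomes $u_i+\nu(\Lambda|u|-u_i)$. By induction, $u_k$ is nondecreasing and $0<u_k\le\Lambda|u_k|\mathbf 1$. Define $x_k=u_k/(\Lambda|u_k|)$. Then

$$0<x_k\le\mathbf 1,\qquad |x_k|=1/\Lambda,\qquad x_{k+1}\le x_k+\nu I_k\mathbf 1. \tag{17}$$

Let $J_k$ be the 0–1 vector marking the entries of $x_k$ that are at most $1/2$. Call an update of such an entry *light*. There are $N[J,J]$ light updates. We show that each causes growth in (5), and that they control the convergence on the stationary test signal.

*Step 1: Light updates cause growth.* We have

$$\frac{|u_{k+1}|^2}{|u_k|^2}=1+\frac{\Lambda^2}{N}\sum_{i\in S_k}\Big(\big(x_{k,i}+\nu(1-x_{k,i})\big)^2-x_{k,i}^2\Big).$$

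Each summand lies in $[0,1]$, so the term added to 1 is at most $\Lambda^2/P<1$. The summand of a light update is at least $\nu x_{k,i}+\nu^2/4$. Recall that $\frac12\ln(1+s)\ge s/4$ on $[0,1]$. A light update with $x_{k,i}\ge1/(4\Lambda)$ or $\nu\Lambda\ge1$ therefore contributes at least $\nu\Lambda/(16N)$ to $G$.

Every other light update multiplies its entry of $u$ by

$$1+\nu(1-x_{k,i})/x_{k,i}\ge1+2\nu\Lambda\ge e^{\nu\Lambda}.$$

It thus contributes at least $\nu\Lambda/N$ to $\langle\ln u_n\rangle$, and $\langle\ln u_n\rangle\le G$. No update makes a negative contribution to either quantity. Adding the two counts and using $\nu\Lambda=\mu\eta$ gives

$$\mu\eta\,[J,J]\le17G. \tag{18}$$

*Step 2: Light updates control $Y$.* Use (3) with $\gamma=\mu(\beta-\alpha)=2\rho\nu\le\gamma_0$. Let

$$\phi(s)=\min\{1,(4s-1)_+\},\qquad\Psi_k=\langle w_k\phi(x_k)\rangle\ge0 .$$

Since $x_0=\mathbf 1/\Lambda$, we have $\Psi_0=0$. From (17) and $\phi(s)\le4s^2$,

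$$\phi(x_k)\ge\mathbf 1-J_k,\qquad\phi(x_{k+1})\le\phi(x_k)+4\nu I_kJ_k,\qquad\langle\phi(x_{k+1})\rangle\le\tfrac14 .$$

Multiply (4) by $\phi(x_{k+1})$ and average the entries. Since $(I-\gamma I_k)w_k\ge0$, these three bounds give

$$\Psi_{k+1}\le\Psi_k-\tfrac34\gamma\langle I_kw_k\rangle+(\gamma+4\nu)\langle(I_kw_k)J_k\rangle .$$

Sum over $k$, and apply the Cauchy–Schwarz inequality and part 1 of Lemma 1:

$$Y(\gamma)\le\frac43\Big(1+\frac2\rho\Big)[w,J]\le\frac4\rho\sqrt{2Y(\gamma)[J,J]} .$$

Thus $Y(\gamma)\le32[J,J]/\rho^2$. By (18), $G\ge\rho^2\mu\eta Y(\gamma)/544$. Finally, (6), (7) and $\eta\ge c\alpha$ yield

$$H_n\ge\frac{\rho^2\mu\eta}{544\,a}D_n\ge\frac{\rho^2c}{800}D_n. \qquad ■$$

## Appendix III
## Proofs of Theorems 3 and 4

Matrix norms in this appendix are spectral norms. Take $\tau\le1/(PB)$ sufficiently small. The constants in $O(\tau^2)$ do not depend on $q$, $\mu$ or the input.

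Let $\mathcal A$ be the set of tuples of matrices $(A_j)_{j\in\mathbb G}$ for which there exist Hermitian $R_l$, $l\in\mathbb G$, with $\alpha I\le R_l\le\beta I$ and

$$\Big\|A_j-I+\tau\sum_l\mathcal I_{j+l}R_l\Big\|\le(P^2B^2+1)\tau^2\quad\text{for all }j. \tag{19}$$

A *configuration* consists of $q$ tuples $A^{(1)},\dots,A^{(q)}\in\mathcal A$ and a unit vector $v$. For a configuration and a word $(j_1,\dots,j_q)$, define

$$Z=\big\|A^{(q)}_{j_q}\cdots A^{(1)}_{j_1}v\big\|^p .$$

*Lemma 3:* Fix $\tau$, $q$ and a table. Suppose that the average of $Z$ over the table is at most $\zeta>0$ for every configuration. Then, for all sufficiently small $\mu$, each epoch of T-LMS multiplies $E\|V_k\|^p$ by at most $2\zeta$, uniformly over $\mathcal X$ and the starting time.

*Proof:* Condition on the inputs and the schedule before the epoch. For each frame, form the tuple of its $P$ transition matrices, one for each shift. This tuple depends only on the input. Each transition matrix differs from its first-order part $I-\mu\sum_kI_kX_kX_k^H$ by at most $e^{PB\tau}-1-PB\tau\le(PB\tau)^2$.

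Divide cell $l$ into $T/K$ windows. Let $R_l$ be the average of the matrices in (2) over these windows, so that $\alpha I\le R_l\le\beta I$. The matrix $T^{-1}\sum_kX_kX_k^H-R_l$, with the sum over the cell, is an average of $T/K$ martingale differences, each of Frobenius norm at most $2B$. Its conditional mean-square norm is at most $4B^2K/T$.

As $\mu\to0$, we have $T\to\infty$ and $\mu T\to\tau$. By Chebyshev's inequality, all $q$ tuples of the epoch lie in $\mathcal A$ with conditional probability $1-o(1)$, uniformly over $\mathcal X$. On this event the hypothesis applies, because the word is independent of the input and of the past. Outside it, $\|V\|^p$ grows by a factor of at most $e^{pPB\tau q}$. The expected factor is thus at most $\zeta+o(1)$. ■

*Proof of Theorem 3:* For a tuple in $\mathcal A$ and a unit vector $v$,

$$\|A_jv\|^p=1-p\tau\,\mathrm{Re}\sum_lv^H\mathcal I_{j+l}R_lv+O(\tau^2).$$

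The average of the sum over $j$ is $P^{-1}\sum_lv^HR_lv\ge\alpha$. For each individual $j$, the bound $\|R_l-bI\|\le(\beta-\alpha)/2$ gives

$$-\mathrm{Re}\sum_lv^H\mathcal I_{j+l}R_lv\le-b+\frac{\beta-\alpha}2\sum_i\|\mathcal I_iv\|\le-b+\eta=\alpha(c-1).$$

Since $\theta\le1$, there is a constant $C_1$ such that

$$\frac1P\sum_j\|A_jv\|^p\le\lambda_0:=e^{-p\tau\alpha\theta+C_1\tau^2},\qquad\max_j\|A_jv\|^p\le\lambda_1:=e^{p\tau\alpha(c-1)+C_1\tau^2}. \tag{20}$$

Here $\lambda_0\le\lambda_1$, because $\theta\ge1-c$.

Fix a configuration. For a word uniform on $\mathbb G^q$, repeated use of (20) gives $E[Z]\le\lambda_0^q$ and $0\le Z\le\lambda_1^q$. Since $e^s\le1+2s$ on $[0,1]$,

$$E\exp(Z/\lambda_1^q)\le\exp\big(2(\lambda_0/\lambda_1)^q\big).$$

Let $Q$ be the least power of two that is at least $q^3(\lambda_1/\lambda_0)^q$, and draw $Q$ words independently. By Markov's inequality, their average of $Z$ exceeds $3\lambda_0^q$ with probability at most

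$$\exp\big(-Q(\lambda_0/\lambda_1)^q\big)\le e^{-q^3}.$$

A configuration has $O(q)$ bounded real coordinates. For each word, $Z$ is Lipschitz in these coordinates with constant $e^{O(q)}$. Hence there is a net of $e^{O(q^2)}$ configurations that approximates $Z$ within $\lambda_0^q$, simultaneously for all words. For large $q$, a union bound over the net shows that some table has average at most $4\lambda_0^q$ for every configuration. Fix such a table.

An epoch has length $n_0=qPT$. By Lemma 3, allowing for one incomplete epoch,

$$D_n\ge\lfloor n/n_0\rfloor\big(qp\tau\alpha\theta-C_1q\tau^2-\ln8\big)-pPB\tau q,$$

$$H_n\le\lceil n/n_0\rceil\big(qp\tau\alpha(\theta+c-1)+\ln(2q^3)\big).$$

Also $L_n=(n/n_0)L_{n_0}$, and $L_{n_0}\to qp\tau\alpha$ as $\mu\to0$. Choosing $\tau$ small, then $q$ large, and then $\mu_0$ small proves the theorem. ■

*Proof of Theorem 4:* We use the following result of [1]. For every length $\ell$ and every $0<\delta<1$, an explicit generator maps $2\log_2(\ell/\delta)+O(1)$ fair bits to $\ell$ bits so that every nontrivial character of $\mathbb Z_2^\ell$ has expectation at most $\delta$ in modulus. As in [6], the expectation of any function under this generator then differs from its uniform average by at most $\delta$ times the sum of the moduli of its Fourier coefficients.

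Take $\mathbb G=\mathbb Z_2^{\log_2P}$ and $\ell=q\log_2P$. For a tuple in $\mathcal A$ and a character $\chi$ of $\mathbb G$, let $\hat A(\chi)=P^{-1}\sum_j\chi(j)A_j$. By (19), the trivial character has $\|\hat A(\chi)\|\le1-\tau\alpha+O(\tau^2)$. For any other character, $\sum_l\chi(l)=0$, and so

$$\hat A(\chi)=-\frac\tau P\Big(\sum_i\chi(i)\mathcal I_i\Big)\sum_l\chi(l)(R_l-bI)+O(\tau^2).$$

This matrix has norm at most $\tau(\beta-\alpha)/2+O(\tau^2)$.

Since $p=2$, we can expand both factors of the inner product that defines $Z$. The sum of the moduli of the Fourier coefficients of $Z$ is then at most

$$\prod_{s=1}^q\Big(\sum_\chi\|\hat A^{(s)}(\chi)\|\Big)^2\le\lambda_0^q\,e^{q\tau(P-1)(\beta-\alpha)},$$

where $\lambda_0$ is taken with $\theta=1$ and $C_1$ is enlarged if necessary.

Choose $\delta=e^{-q\tau(P-1)(\beta-\alpha)}$, and let the table list the outputs of the generator. Its average of $Z$ is at most $2\lambda_0^q$ for every configuration, and

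$$\ln Q\le2q\tau(P-1)(\beta-\alpha)+O(\ln q)=2(\sqrt P+1)c\cdot2q\tau\alpha+O(\ln q).$$

Lemma 3 and the last step of the preceding proof complete the argument. ■

## References

[1] N. Alon, O. Goldreich, J. Håstad, and R. Peralta, "Simple constructions of almost $k$-wise independent random variables," *Random Struct. Algorithms*, vol. 3, no. 3, pp. 289–304, 1992.

[2] K. Doğançay, *Partial-Update Adaptive Signal Processing: Design, Analysis and Implementation*. Academic Press, 2008.

[3] S. C. Douglas, "Adaptive filters employing partial updates," *IEEE Trans. Circuits Syst. II*, vol. 44, no. 3, pp. 209–216, 1997.

[4] M. Godavarti and A. O. Hero, III, "Partial update LMS algorithms," *IEEE Trans. Signal Process.*, vol. 53, no. 7, pp. 2382–2399, 2005.

[5] L. Guo, "Stability of recursive stochastic tracking algorithms," *SIAM J. Control Optim.*, vol. 32, no. 5, pp. 1195–1225, 1994.

[6] E. Kushilevitz and Y. Mansour, "Learning decision trees using the Fourier spectrum," *SIAM J. Comput.*, vol. 22, no. 6, pp. 1331–1348, 1993.

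[7] C.-P. Lee and S. J. Wright, "Random permutations fix a worst case for cyclic coordinate descent," arXiv:1607.08320, 2016.

[8] Y. Lin, I. Shames, and D. Nešić, "Online convex optimization using coordinate descent algorithms," arXiv:2201.10017, 2022.

[9] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, pp. 413–436, 2004.

[10] J. Naor and M. Naor, "Small-bias probability spaces: Efficient constructions and applications," *SIAM J. Comput.*, vol. 22, no. 4, pp. 838–856, 1993.

[11] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, vol. 39, no. 2, pp. 67–71, 1991.

[12] A. Neyman and D. Okada, "Repeated games with bounded entropy," *Games Econ. Behav.*, vol. 30, no. 2, pp. 228–247, 2000.

[13] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," arXiv:1604.07130, 2016.
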